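\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\absgap}{absgap}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{Exact Stability Conditions for Spectral Gaps of Nonlinear Stochastic Systems with Applications to Temporal Difference Learning}
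\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much stability a nonlinear system, $\bx_{k+1}=f(\bx_k)+\bw_k$, needs in order to be guaranteed a spectral gap. The noise has an arbitrary bounded, positive, radially non-increasing density, and $f$ is any measurable map with $|f(x)|\le g(|x|)$. We prove a dichotomy, which is decided by one inequality for a scalar Markov chain. If the inequality holds, the Dirichlet spectral gaps of all these systems are bounded away from zero, and the smallest absolute spectral gap is attained by an explicit relay system. If it fails, both gaps are zero for a generic continuous $f$. For Gaussian noise, the exact requirement is exponential stability at infinity, and we find the logarithm of the worst Dirichlet gap up to universal constants. Exponential stability suffices precisely when the noise tails decay, scale by scale, at least at the lognormal rate. With Student noise, even a generic strict contraction has zero gap. The same inequality characterizes when the matrices of temporal difference learning are stable uniformly over policies and features.
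\end{abstract}

\section{Introduction}

Stability of a stochastic system is usually established with a Lyapunov function, which gives geometric ergodicity \cite{meyn}. For reversible Markov chains, this also gives a spectral gap in $L^2$ of the stationary distribution \cite{roberts,bakry,taghvaei}. For non-reversible chains, counterexamples on countable spaces show that it need not \cite{haggstrom,kontoyiannis,andrieu}.

Closed-loop control systems are rarely reversible, and their stationary distributions are rarely known. Their spectral gaps still matter. Lamperski \cite{lamperski} showed that the Dirichlet spectral gap bounds the eigenvalues of the matrix that governs average-cost temporal difference learning \cite{tsitsiklis}. Analyses of actor-critic methods, such as \cite{wu}, assume that a bound of this kind holds uniformly over policies. In \cite{lamperski}, the gap is shown to be positive for stable linear Gaussian systems, and zero for a particular $V$-uniformly geometrically ergodic chain. The relation between spectral gaps and stability of nonlinear systems is left for future work.

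The closest positive results that we know of for non-reversible nonlinear dynamics concern diffusions. They give Poincar\'e inequalities, hypercontractivity, or $L^2$ convergence when the drift is regular and pulls distant pairs of trajectories together \cite{wang,monmarche,monmarcheWang,huang,monmarcheKinetic}. This is much stronger than stability, which only constrains one trajectory at a time. Conditions on pairs of trajectories are also poorly suited to policies that switch or are greedy.

This paper solves the problem in discrete time, for additive, isotropic, unimodal noise and the class of all maps with $|f(x)|\le g(|x|)$. The contributions are the following. Theorem~\ref{thm:main} gives a condition on $g$ and the noise which is necessary and sufficient for every system in the class to have a spectral gap. When the condition holds, the theorem identifies the system with the smallest absolute gap. When it fails, a generic system has no gap. We then make the condition explicit. For standard noise densities, the thresholds at large $r$ are as follows; see Proposition~\ref{prop:families} for the precise statements.
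\begin{center}
\begin{tabular}{ll}
Noise density & Stability that forces a gap\\ \hline
$e^{-|w|^\beta}$, $\beta>1$ (e.g.\ Gaussian) & $g(r)\le\rho r$ with $\rho<1$\\
$e^{-|w|}$ on $\bbR^d$ & $g(r)\le r-\kappa\log r$ with $\kappa\ge (d+1)/2$\\
$e^{-|w|^\beta}$, $0<\beta<1$ & $g(r)\le r-\kappa r^{1-\beta}\log r$ with $\kappa>0$\\
polynomial tails & some iterate of $g$ is at most $\sqrt r$
\end{tabular}
\end{center}
Proposition~\ref{prop:noise} characterizes the noise distributions for which exponential stability suffices. For all others, the gap vanishes even for a generic strict contraction. This is in contrast with reversible chains, where contraction gives a gap \cite{ollivier}. Finally, Proposition~\ref{prop:gaussian} bounds the worst Dirichlet gap of nonlinear Gaussian systems from both sides.

Section~\ref{sec:background} defines the systems and states the main theorem, and Section~\ref{sec:TD} applies it to temporal difference learning. The two halves of the theorem are proved in Sections~\ref{sec:gaps} and \ref{sec:noGap}. Explicit thresholds are derived in Section~\ref{sec:explicit}, and Section~\ref{sec:conclusion} concludes.

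\paragraph*{Notation}
Bold symbols are random variables. For $x\in\bbR^d$, $|x|$ is the Euclidean norm and $x^{(1)}$ is the first coordinate. The first basis vector is $e_1$, Lebesgue measure is $\vol$, and $\sgn(0)=1$. The $n$-fold composition of $g$ is $g^n$. Positive constants $c$ and $C$ may change from line to line.

\section{Nonlinear Systems and Spectral Gaps}
\label{sec:background}

Let $P$ be a Markov kernel with invariant probability measure $\mu$, and let $\bx_k$ be the stationary chain. Write $\|\cdot\|$ for the norm of $L^2(\mu)$ and the corresponding operator norm. Write $\|P\|_0$ for the operator norm on the subspace, $L_0^2(\mu)$, of functions with mean zero. As in \cite{lamperski}, the Dirichlet form and the \emph{(Dirichlet) spectral gap} are
$$
\cE_P(\varphi)=\Re\langle\varphi,(I-P)\varphi\rangle=\tfrac12\bbE|\varphi(\bx_1)-\varphi(\bx_0)|^2,
\qquad
\gap(P)=\inf_{0<\var(\varphi)<\infty}\frac{\cE_P(\varphi)}{\var(\varphi)}.
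$$
The \emph{absolute spectral gap}, $\absgap(P)$, is one minus the spectral radius of $P$ on $L_0^2(\mu)$.

The triangle inequality gives $\cE_{P^n}\le n^2\cE_P$. Also, the spectral radius on $L_0^2(\mu)$ is at most $\|P^n\|_0^{1/n}$. So, for all $n\ge1$,
\begin{equation}
\label{eq:iterated}
\gap(P)\ge\frac{1-\|P^n\|_0}{n^2},\qquad \absgap(P)\ge\frac{1-\|P^n\|_0}{n}.
\end{equation}
In particular, $\gap(P)=0$ implies $\absgap(P)=0$, as was shown in \cite{lamperski}. Testing with the indicator of a set $U$ with $0<\mu(U)\le1/2$ gives
\begin{equation}
\label{eq:flow}
\gap(P)\le\frac{2\,\bbP(\bx_0\notin U,\ \bx_1\in U)}{\mu(U)}=\frac{2\,\bbP(\bx_0\in U,\ \bx_1\notin U)}{\mu(U)}.
\end{equation}

We study the kernel, $P_f$, of the system
\begin{equation}
\label{eq:system}
\bx_{k+1}=f(\bx_k)+\bw_k,\qquad \bx_k\in\bbR^d.
\end{equation}
The vectors $\bw_k$ are independent copies of a vector $\bw$ with density $q(|w|)$, where $q:[0,\infty)\to(0,\infty)$ is non-increasing. Set $q_u(y)=q(|y-u|)$ and $T_0(r)=\bbP(|\bw|\ge r)$.

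A \emph{profile} is a non-decreasing, unbounded function $g:[0,\infty)\to[0,\infty)$ such that $\Delta(r):=r-g(r)$ is also non-decreasing and unbounded. In particular, $g$ is $1$-Lipschitz. The profiles $g(r)=\rho r+b$, with $0<\rho<1$ and $b\ge0$, describe exponential stability at infinity. Define
$$
\cF_g=\{f:\bbR^d\to\bbR^d \text{ Borel}\ :\ |f(x)|\le g(|x|)\text{ for all }x\}.
$$
This class contains the \emph{relay system}
$$
f_*(x)=g(|x|)\sgn(x^{(1)})\,e_1 .
$$
By rotation invariance of the noise, the norm of the relay system evolves as the \emph{radial chain}
$$
\by_{k+1}=|g(\by_k)e_1+\bw_k|.
$$
We call $g$ \emph{stable} if the radial chain has an invariant probability measure, $\pi$. In that case, set $T(r)=\pi([r,\infty))$.

\begin{lemma}
\label{lem:basic}
Let $g$ be a profile.
\begin{enumerate}
\item \label{it:path} For $f\in\cF_g$, we have $|\bx_k|\le g^k(|\bx_0|)+\sum_{i<k}|\bw_i|$.
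\item \label{it:tight} $g$ is stable if and only if the laws of $\by_k$, started from $0$, are tight. In that case, they increase stochastically to $\pi$.
\item \label{it:bounds} If $g$ is stable, then each $f\in\cF_g$ has a unique invariant probability measure, $\mu_f$. There is a number $a$, independent of $f$, such that
$$
\mu_f(|x|\ge r)\le T(r),\qquad T_0(r)\le T(r),\qquad \mu_f(dy)\ge\tfrac12q(|y|+a)\,dy .
$$
\item \label{it:usc} If $g$ is stable, $f_j,f\in\cF_g$, and $f_j\to f$ almost everywhere, then $\limsup_j\gap(P_{f_j})\le\gap(P_f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~\ref{it:path} follows by induction, since $g$ is non-decreasing and $1$-Lipschitz.

Items~\ref{it:tight} and \ref{it:bounds}: By Anderson's inequality \cite{anderson}, $\bbP(|u+\bw|\ge r)$ is a non-decreasing function of $|u|$. So the radial chain is stochastically monotone, and it dominates $|\bx_k|$ for every $f\in\cF_g$. Its laws from $0$ increase with $k$, and they are dominated by $\pi$ if $\pi$ exists.

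Conversely, suppose that these laws are tight, and start \eqref{eq:system} from $0$. The averages of the laws of $\bx_1,\ldots,\bx_k$ form a tight family of mixtures of the densities $q_u$. Any such family is relatively compact in $L^1(\bbR^d)$, by the Kolmogorov--Riesz theorem. Each limit point is invariant. The invariant probability measure is unique because $q>0$. Taking $f=f_*$ gives $\pi$, and domination gives the two tail inequalities. Choose $r_0$ with $T(r_0)\le1/2$ and set $a=g(r_0)$. Then the density of $\mu_f$ is $\int q_{f(x)}(y)\mu_f(dx)\ge\frac12q(|y|+a)$.

Item~\ref{it:usc}: The densities of $\mu_{f_j}$ are relatively compact in $L^1(\bbR^d)$ for the same reason, and $q_{f_j(x)}\to q_{f(x)}$ in $L^1(\bbR^d)$ for almost every $x$. So every limit point is invariant for $P_f$, and the stationary laws of $(\bx_0,\bx_1)$ converge in total variation. Thus, $\cE(\varphi)/\var(\varphi)$ converges for each bounded $\varphi$ that is not almost everywhere constant. The gap is the infimum of these ratios.
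\end{proof}

Spaces of continuous maps will carry the topology of locally uniform convergence. A property is \emph{generic} if it holds on a dense $G_\delta$ set. The main result is the following.

\begin{theorem}
\label{thm:main}
Let $g$ be a stable profile, and consider the condition
\begin{equation}
\label{eq:C}
\sup_{r\ge0}\frac{T(r)}{q(g^n(r))}<\infty\quad\text{for some }n\ge1. \tag{C}
\end{equation}
\begin{enumerate}
\item If \eqref{eq:C} holds, then there is an integer $m$ such that $P_f^m$ is compact on $L^2(\mu_f)$ for all $f\in\cF_g$. Furthermore,
$$
\inf_{f\in\cF_g}\gap(P_f)>0\qquad\text{and}\qquad\min_{f\in\cF_g}\absgap(P_f)=\absgap(P_{f_*})>0 .
$$
\item If \eqref{eq:C} fails, then $\gap(P_f)=\absgap(P_f)=0$ for a generic continuous $f\in\cF_g$.
\end{enumerate}
\end{theorem}

We say that $g$ \emph{forces a gap} if it is stable and $\gap(P_f)>0$ for all $f\in\cF_g$. By the theorem, a stable profile forces a gap if and only if \eqref{eq:C} holds.

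Condition \eqref{eq:C} compares two extremes. The most mass that a system can hold beyond radius $r$ is $T(r)$. The least density that it can have at radius $t$ is roughly $q(t)$. If \eqref{eq:C} fails, the mass can be gathered into a packet and carried for arbitrarily many steps through a region that is almost empty. The motion of the packet is then nearly deterministic in both directions of time, and this destroys the gap. The theorem shows that there is no other obstruction.

\section{Consequences for Temporal Difference Policy Evaluation}
\label{sec:TD}

Suppose that each policy of a controlled system gives closed-loop dynamics of the form \eqref{eq:system} with $f\in\cF_g$. Fix $\lambda\in[0,1)$, and take real features $\phi_1,\ldots,\phi_\ell\in L^2(\mu_f)$ with covariance matrix $S$. The mean dynamics of average-cost $\mathrm{TD}(\lambda)$ are governed by the matrix
$$
A_{ij}=\langle\phi_i,(P_f^{(\lambda)}-I)\phi_j\rangle,\qquad P_f^{(\lambda)}=(1-\lambda)\sum_{k=0}^\infty\lambda^kP_f^{k+1}.
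$$
See \cite{tsitsiklis,lamperski}. The next result says exactly when stability of the policies gives a uniform Lyapunov inequality for $A$.

\begin{corollary}
Let $g$ be a stable profile. Then \eqref{eq:C} holds if and only if there is a $\gamma>0$ such that
$$
\tfrac12(A+A^\top)\preceq-\gamma S
$$
for all $f\in\cF_g$ and all choices of features. If \eqref{eq:C} fails, then for a generic continuous $f\in\cF_g$, the ratio $A/S$ can be made arbitrarily close to $0$ with a single bounded feature.
\end{corollary}

\begin{proof}
For $v\in\bbR^\ell$, set $\varphi=\sum_iv_i\phi_i$. Then $v^\top Sv=\var(\varphi)$ and $-v^\top Av=(1-\lambda)\sum_k\lambda^k\cE_{P_f^{k+1}}(\varphi)$. Keeping the first term, as in Section~3 of \cite{lamperski}, gives a lower bound. Using $\cE_{P^n}\le n^2\cE_P$ gives an upper bound:
$$
(1-\lambda)\cE_{P_f}(\varphi)\le-v^\top Av\le\frac{1+\lambda}{(1-\lambda)^2}\cE_{P_f}(\varphi).
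$$
Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conditions that Force a Spectral Gap}
\label{sec:gaps}

This section proves the first part of Theorem~\ref{thm:main}. Subsection~\ref{ss:tail} gives compactness and the uniform bounds. Subsection~\ref{ss:relay} shows that the relay system is extremal. Subsection~\ref{ss:gaussian} gives quantitative bounds for Gaussian noise.

\subsection{Tail Conditions}
\label{ss:tail}

The following lemma holds on any state space. It bounds the norm of a kernel outside a level set, which is related to the tail-norm conditions of \cite{hino,gong}. The bound comes from a Schur-type splitting, in which one part of the kernel is unlikely forward in time and the other is unlikely backward in time. Minorization is then used in a manner similar to \cite{taghvaei}.

\begin{lemma}
\label{lem:tail}
Let $Q$ be a Markov kernel with invariant probability measure $\mu$. Let $V\ge0$ be measurable, $\Lambda$ a $\sigma$-finite measure, $h\ge0$ a non-decreasing function, and $\omega>0$ a non-increasing function. Assume that for some $R,\delta>0$:
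\begin{enumerate}
\item $Q(x,\cdot)\le\Lambda$ for all $x$, and $\mu(dy)\ge\omega(V(y))\Lambda(dy)$,
\item $Q\big(x,\{V>h(V(x))\}\big)\le\delta$ whenever $V(x)\ge R$,
\item $\mu(V\ge r)\le\delta\,\omega(h(r))$ for all $r\ge R$.
\end{enumerate}
Then $\|\indic_{\{V\ge R\}}Q\|\le2\sqrt\delta$. Suppose, in addition, that $\delta\le1/16$ and that $Q(x,\cdot)\ge\eta\nu$ whenever $V(x)<R$, where $\nu$ is a probability measure and $0<\eta\le1$. Then $\|Q\|_0\le1-\eta/6$.
\end{lemma}

\begin{proof}
Write $\indic_{\{V\ge R\}}Q=Q_1+Q_2$, where $Q_1$ contains the transitions $x\to y$ with $V(y)>h(V(x))$. By the Cauchy--Schwarz inequality, $|Q_1\varphi|^2\le\delta\,Q|\varphi|^2$. So $\|Q_1\|\le\sqrt\delta$.

For each $y$, let $I_y=\{r\ge R:h(r)\ge V(y)\}$. This set is empty or a half-line. In the latter case,
$$
\mu(V\in I_y)=\sup_{r\in I_y}\mu(V\ge r)\le\delta\sup_{r\in I_y}\omega(h(r))\le\delta\,\omega(V(y)).
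$$
The Cauchy--Schwarz inequality and the first condition now give
$$
\|Q_2\varphi\|^2\le\int Q_2|\varphi|^2\,d\mu\le\int\mu(V\in I_y)|\varphi(y)|^2\Lambda(dy)\le\delta\|\varphi\|^2 .
$$
This proves the first claim.

For the second claim, let $\varphi$ be bounded and set
$$
D=\var(\varphi)-\var(Q\varphi)=\|\varphi\|^2-\|Q\varphi\|^2=\iint|\varphi(y)-Q\varphi(x)|^2Q(x,dy)\mu(dx).
$$
Adding a constant to $\varphi$ does not change $D$, so assume that $\nu\varphi=0$. When $V(x)<R$, the inner integral is at least $\eta|Q\varphi(x)|^2$. Thus,
$$
D\ge\eta\left(\|Q\varphi\|^2-\tfrac14\|\varphi\|^2\right)=\eta\left(\tfrac34\|\varphi\|^2-D\right).
$$
It follows that $D\ge\frac38\eta\var(\varphi)$, and so $\|Q\|_0\le(1-3\eta/8)^{1/2}\le1-\eta/6$.
\end{proof}

\begin{proposition}
\label{prop:uniform}
Let $g$ be a stable profile satisfying \eqref{eq:C} with the integer $n$, and set $k=2n+2$. Then $\sup_{f\in\cF_g}\|P_f^k\|_0<1$, and $P_f^{2k}$ is compact for every $f\in\cF_g$.
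\end{proposition}

\begin{proof}
We first improve the bounded ratio in \eqref{eq:C} to a vanishing one. For large $t$,
$$
q(t)\vol\{y:g(t)\le|y|\le t\}\le T_0(g(t))\le T(g(t))\le Cq(g^{n+1}(t)).
$$
The volume tends to infinity, since $\Delta(t)$ does. So $q(t)=o\big(q(g^{n+1}(t))\big)$. Taking $t=g^n(r)$ and using \eqref{eq:C} again gives
\begin{equation}
\label{eq:vanishing}
T(r)=o\big(q(g^{2n+1}(r))\big)\quad\text{as }r\to\infty.
\end{equation}

Fix $\delta>0$, and choose $s$ with $\bbP(\sum_{i<k}|\bw_i|>s)\le\delta$. We apply Lemma~\ref{lem:tail} with
$$
Q=P_f^k,\quad V(x)=|x|,\quad\Lambda=q(0)\vol,\quad h(r)=g^k(r)+s,\quad\omega(t)=\frac{q(t+a)}{2q(0)}.
$$
The first two conditions follow from $q\le q(0)$ and Lemma~\ref{lem:basic}. For large $r$, we have $h(r)+a\le g^{2n+1}(r)$. So \eqref{eq:vanishing} gives the third condition, with $R$ independent of $f$.

If $|x|<R$, then $P_f(x,dy)\ge q(|y|+g(R))\,dy$. Composing with $P_f^{k-1}$ gives a minorization of $Q$ with $\eta=\int q(|y|+g(R))\,dy>0$. Taking $\delta=1/16$ proves the first claim.

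For general $\delta$, let $B=\{|x|<R\}$. The operator $\indic_BQ\indic_B$ has a bounded kernel density with respect to $\mu_f$, so it is Hilbert--Schmidt. Furthermore, $\|Q^2-\indic_BQ\indic_BQ\|\le4\sqrt\delta$. Since $\delta$ is arbitrary, $Q^2$ is compact.
\end{proof}

By \eqref{eq:iterated}, both gaps are bounded away from zero on $\cF_g$.

\subsection{Comparison with the Relay System}
\label{ss:relay}

Define a sub-Markov kernel on $[0,\infty)$ by $KW(r)=J_W(g(r))$, where
$$
J_W(t)=\int_{y^{(1)}>0}W(|y|)\big(q_{te_1}(y)-q_{-te_1}(y)\big)\,dy .
$$
If $\varphi(x)=\sgn(x^{(1)})W(|x|)$, then $P_{f_*}\varphi(x)=\sgn(x^{(1)})KW(|x|)$. By symmetry, these functions have mean zero under $\mu_{f_*}$. So $K$, acting on $L^2(\pi)$, is unitarily equivalent to the restriction of $P_{f_*}$ to an invariant subspace of $L_0^2(\mu_{f_*})$. Let $\lambda_*$ be the spectral radius of $K$.

The next lemma uses the reflection coupling of Lindvall and Rogers \cite{lindvall}. That coupling has been used for eigenvalue bounds \cite{chen} and for discrete-time contraction rates \cite{eberle}. Those arguments track the distance between two copies of the process, which requires regularity of the dynamics. Here we track the larger of the two norms, which requires none.

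\begin{lemma}
\label{lem:reflection}
Let $W\ge0$ be bounded and non-decreasing. Then so is $KW$. If $f\in\cF_g$ and $|\varphi(y)-\varphi(y')|\le W(\max\{|y|,|y'|\})$ for all $y,y'$, then for all $x,x'$,
$$
|P_f\varphi(x)-P_f\varphi(x')|\le KW(\max\{|x|,|x'|\}).
$$
\end{lemma}

\begin{proof}
We first show that $J_W$ is non-decreasing. It suffices to let $W$ be the indicator of a half-line. Fix the last $d-1$ coordinates, $z$, of $y$. Then $y^{(1)}$ ranges over a half-line with some endpoint $s\ge0$. The integral over this half-line equals $\int_{s-t}^{s+t}q\big(\sqrt{v^2+|z|^2}\big)\,dv$, which is non-decreasing in $t$.

Now set $u=f(x)$ and $u'=f(x')$. We may assume that $u\ne u'$ and $|u|\ge|u'|$. Let $H=\{y:|y-u|<|y-u'|\}$, and let $\sigma$ be the reflection across the boundary of $H$. Then
$$
P_f\varphi(x)-P_f\varphi(x')=\int_H\big(\varphi(y)-\varphi(\sigma y)\big)\big(q_u(y)-q_{u'}(y)\big)\,dy .
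$$
Since $0\notin H$, we have $|\sigma y|\le|y|$ for $y\in H$. Therefore,
\begin{equation}
\label{eq:reflected}
|P_f\varphi(x)-P_f\varphi(x')|\le\int W(|y|)\big(q_u(y)-q_{u'}(y)\big)_+\,dy .
\end{equation}

Consider a sphere centered at $0$. The integral of $(q_u-q_{u'})_+$ over the sphere is the integral, over $v>0$, of the area of $\{q_u>v\}\setminus\{q_{u'}>v\}$. These two sets are spherical caps centered in the directions of $u$ and $u'$. Two caps of given areas overlap least when their centers are antipodal. So the right side of \eqref{eq:reflected} does not decrease if we replace $u$ by $|u|e_1$ and $u'$ by $-|u'|e_1$.

After this replacement, the integrand vanishes unless $y^{(1)}>0$. On that half-space, $q_{u'}\ge q_{-u}$. So the integral is at most $J_W(|u|)\le J_W(g(\max\{|x|,|x'|\}))$.
\end{proof}

The following result completes the proof of the first part of Theorem~\ref{thm:main}.

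\begin{proposition}
\label{prop:relay}
If $g$ is stable and \eqref{eq:C} holds, then $\absgap(P_f)\ge1-\lambda_*=\absgap(P_{f_*})$ for all $f\in\cF_g$.
\end{proposition}

\begin{proof}
Let $W_k=K^k1$. If $|\varphi|\le1/2$, then Lemma~\ref{lem:reflection} and stochastic domination give
$$
\var(P_f^k\varphi)=\frac12\iint|P_f^k\varphi(x)-P_f^k\varphi(x')|^2\mu_f(dx)\mu_f(dx')\le\int W_k(|x|)^2\mu_f(dx)\le\|W_k\|_{L^2(\pi)}^2 .
$$
Let $\zeta\ne0$ be in the spectrum of $P_f$ on $L_0^2(\mu_f)$. Since a power of $P_f$ is compact, the adjoint has a unit eigenvector $\psi\in L_0^2(\mu_f)$ with eigenvalue $\bar\zeta$. Choose $\varphi$ with $|\varphi|\le1/2$ and $\langle\psi,\varphi\rangle\ne0$. Then
$$
|\zeta|^k|\langle\psi,\varphi\rangle|=|\langle\psi,P_f^k\varphi\rangle|\le\var(P_f^k\varphi)^{1/2}\le\|K^k1\|_{L^2(\pi)} .
$$
Taking $k$-th roots shows that $|\zeta|\le\lambda_*$. Thus, $\absgap(P_f)\ge1-\lambda_*$. For $f=f_*$, the reverse inequality holds because $K$ is a restriction of $P_{f_*}$.
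\end{proof}

\subsection{Nonlinear Gaussian Systems}
\label{ss:gaussian}

The next result is a nonlinear counterpart of the linear Gaussian bounds in \cite{lamperski}. It shows that Lemma~\ref{lem:tail} gives the correct order of the exponent in all parameters at once.

\begin{proposition}
\label{prop:gaussian}
Let $\bw$ be a standard Gaussian vector, and let $g(r)=\rho r+b$ with $1/2\le\rho<1$ and $b\ge0$. There is a universal constant $C$ such that
$$
e^{-C\Theta}\le\inf_{f\in\cF_g}\gap(P_f)\le e^{-\Theta/5},
\qquad\text{where}\quad\Theta=d\log\frac1{1-\rho}+\frac{b^2}{1-\rho}.
$$
\end{proposition}

\begin{proof}
All constants in this proof are universal. Set $\epsilon=1-\rho$, $M=(b+\sqrt d)/\epsilon$, and $\bs=\sum_{i\ge0}\rho^i(b+|\bw_i|)$. Then $\bbE\bs\le M$, and Gaussian concentration gives $\bbP(\bs\ge M+t)\le e^{-\epsilon t^2/2}$. The variable $\bs$ dominates the radial chain started from $0$, so $g$ is stable. It also dominates both $|x|$ and $|f(x)|$ under $\mu_f$.

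\emph{Tail conditions.} Let $k$ be the least integer with $\rho^k\le\epsilon^2/512$. Set $m=\lceil1/\epsilon\rceil$ and $n=k+m+1$. We apply Lemma~\ref{lem:tail} to $Q=P_f^n$, with $V(x)=|x|$, $\Lambda=q(0)\vol$, $\delta=1/16$, and
$$
h(r)=\rho^nr+4M,\qquad\omega(t)=\tfrac12e^{-(t+2M)^2/2},\qquad R=16M/\sqrt\epsilon .
$$
The first condition holds because $\bbP(\bs\le2M)\ge1/2$. The second holds because $\bbP(\bs>4M)\le e^{-9/2}$. For $r\ge R$, the bound $\rho^n\le\sqrt\epsilon/2$ gives $\sqrt\epsilon(r-M)\ge h(r)+3M$. So $T(r)\le e^{-(h(r)+3M)^2/2}\le\omega(h(r))/16$, which gives the third condition.

\emph{Minorization.} Start from $|x|<R$. By convexity, $\bbE|\bx_{i+1}|^2\le\rho\,\bbE|\bx_i|^2+b^2/\epsilon+d$. Thus,
$$
a_0:=\bbE|\bx_k|^2\le2(b^2/\epsilon^2+d/\epsilon).
$$
Now define a controlled chain. At step $k+i$, for $0\le i<m$, replace $f(x)$ by its projection onto the centered ball of radius $(1-\frac1{m-i})|x|$. This moves $f(x)$ by at most $b+|x|/(m-i)$. The second moment, $a_i$, of the controlled state at time $k+i$ satisfies $a_{i+1}\le(1-\frac1{m-i})^2a_i+d$. Hence,
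$$
\frac{a_i}{(m-i)^2}\le\frac{a_0}{m^2}+\frac{2d}{m-i}\qquad\text{for }0\le i<m.
$$
So the relative entropy of the controlled path law with respect to the original one is at most
$$
\sum_{i<m}\left(b^2+\frac{a_i}{(m-i)^2}\right)\le mb^2+\frac{a_0}m+2d(1+\log m)\le C\Theta .
$$
The controlled state at time $k+m$ is a standard Gaussian. So the event $E=\{|\bx_{k+m}|^2\le2d\}$ has controlled probability at least $1/2$. The data processing inequality then gives $\frac12\log(1/\bbP(E))\le C\Theta+\log2$.

From any state with $|x|^2\le2d$, the next state has density at least $q(|y|+t)$, where $t=b+\sqrt{2d}$. By Jensen's inequality, this function has integral at least $e^{-t^2/2-t\sqrt d}$. So the minorization holds with $\eta\ge e^{-C\Theta}$. Since $n\le e^{C\Theta}$, Lemma~\ref{lem:tail} and \eqref{eq:iterated} give the lower bound.

\emph{Upper bound.} Test the relay system with $\varphi(x)=\sgn(x^{(1)})$. If $\by\sim\pi$, then
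$$
\gap(P_{f_*})\le2\,\bbP\big(\bw^{(1)}>g(\by)\big)\le\bbE e^{-g(\by)^2/2}.
$$
The affine map $x\mapsto\rho x+be_1$ is in $\cF_g$. So $g(\by)$ stochastically dominates the norm of this map under its invariant law. Under that law, the value of the map is Gaussian with mean $be_1/\epsilon$ and covariance $\rho^2(1-\rho^2)^{-1}I$. A Gaussian integral now gives
$$
\gap(P_{f_*})\le(1-\rho^2)^{d/2}\exp\left(-\frac{(1+\rho)b^2}{2\epsilon}\right).
$$
This is at most $e^{-\Theta/5}$, because $1-\rho^2\le\epsilon^{2/5}$ when $\epsilon\le1/2$.
\end{proof}

\section{Stable Systems with No Spectral Gap}
\label{sec:noGap}

This section proves the second part of Theorem~\ref{thm:main}. Throughout, $g$ is a stable profile.

The countable chains in \cite{haggstrom,kontoyiannis,lamperski} contain long deterministic paths that can only be entered from one end. We borrow this idea. In \eqref{eq:system}, however, noise can enter a path at any point. So we must show that the flow into the end of the path can be made much larger than the flow caused by noise. The two lemmas below provide that flow.

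\begin{lemma}
\label{lem:modify}
There is a $c>0$, depending only on the noise and $g$, with the following property. If $f_1,f\in\cF_g$ agree outside a Borel set $E$, then $\mu_f(E)\ge c\,\gap(P_{f_1})\,\mu_{f_1}(E)$.
\end{lemma}

\begin{proof}
Set $\mu_1=\mu_{f_1}$ and $\theta=\gap(P_{f_1})\mu_1(E)$. We may assume that $\theta>0$. Let $\btau=\min\{k\ge0:\bx_k\in E\}$. From any initial state, $\btau$ has the same law for both systems.

The function $\varphi(x)=\bbE_x\min\{\btau,j\}$ vanishes on $E$ and satisfies $\varphi\le1+P_{f_1}\varphi$. Hence, $\cE_{P_{f_1}}(\varphi)\le\mu_1\varphi$ and $\var(\varphi)\ge\mu_1(E)(\mu_1\varphi)^2$. Letting $j\to\infty$ gives $\bbE_{\mu_1}\btau\le1/\theta$.

By Lemma~\ref{lem:basic}, both $\mu_1$ and $\mu_f$ dominate the measure $\nu(dy)=\frac12q(|y|+a)\,dy$. Let $\alpha$ be its mass, and set $k=\lceil2/(\alpha\theta)\rceil$. Since $\theta\le2$, we have $k\le4/(\alpha\theta)$. Stationarity and Markov's inequality give
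$$
k\,\mu_f(E)\ge\int\bbP_x(\btau<k)\,\nu(dx)\ge\alpha-\bbP_{\mu_1}(\btau\ge k)\ge\alpha/2 .
$$
So the claim holds with $c=\alpha^2/8$.
\end{proof}

\begin{lemma}
\label{lem:excursion}
Let $b>0$, and let $f_1\in\cF_g$ satisfy $|f_1(x)|=g(|x|)$ for $|x|>b$. Then there is a $c>0$ such that $\mu_{f_1}(|x|\ge r)\ge c\,T(r)$ for all $r>b$.
\end{lemma}

\begin{proof}
For the radial chain, define
$$
G(y)=\sum_{k\ge1}\bbP_y(\by_1,\ldots,\by_{k-1}>b,\ \by_k\ge r).
$$
By stochastic monotonicity, $G$ is non-decreasing. Decomposing the stationary radial chain at its last visit to $[0,b]$ gives $T(r)=\int_{[0,b]}G\,d\pi\le G(b)$.

Now let $\bx_k$ be the stationary chain of $f_1$. Its norm evolves as the radial chain for as long as it exceeds $b$. The same decomposition gives
$$
\mu_{f_1}(|x|\ge r)\ge\bbE\big[\indic_{\{|\bx_0|\le b<|\bx_1|\}}G(|\bx_1|)\big]\ge\bbP(|\bx_0|\le b<|\bx_1|)\,G(b).
$$
The probability on the right is positive and does not depend on $r$.
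\end{proof}

\begin{proposition}
\label{prop:tower}
Suppose that \eqref{eq:C} fails. For all $f_0\in\cF_g$ and $b,\epsilon>0$, there is an $f\in\cF_g$ that agrees with $f_0$ on $\{|x|\le b\}$ and has $\gap(P_f)<\epsilon$.
\end{proposition}

\begin{proof}
Set $f_1(x)=f_0(x)$ for $|x|\le b$ and $f_1(x)=g(|x|)e_1$ otherwise. If $\gap(P_{f_1})=0$, we are done. So assume that $\gap(P_{f_1})>0$.

Fix $N\ge2$ with $4/N<\epsilon$. Fix $s$ so that $p=\bbP(|\bw|<s)$ satisfies $p^N\ge1/2$. For large $r$, set $t_i=g^{2i}(r)$ and
$$
U_0=\{|x|\ge r\},\qquad U_i=\{|x+t_ie_1|<s\}\quad(1\le i\le N),\qquad U=\bigcup_{i=1}^NU_i .
$$
Since $g$ and $\Delta$ tend to infinity, for large $r$ the sets $U_0,\ldots,U_N$ are disjoint and lie in $\{|x|>b\}$. Define
$$
f(x)=\begin{cases}-t_{i+1}e_1&x\in U_i,\quad0\le i\le N,\\ f_1(x)&\text{otherwise.}\end{cases}
$$
For large $r$ and $x\in U_i$, we have $|x|\ge t_i-s\ge g(t_i)$, and so $g(|x|)\ge t_{i+1}$. Thus, $f\in\cF_g$. Write $\mu=\mu_f$. Constants below do not depend on $r$.

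For $i<N$, the chain moves from $U_i$ to $U_{i+1}$ with probability $p$. So $\mu(U_{i+1})\ge p\,\mu(U_i)$, and
\begin{equation}
\label{eq:towerMass}
\mu(U)\ge\frac N2\mu(U_0).
\end{equation}
Using \eqref{eq:towerMass}, then Lemma~\ref{lem:modify} with $E=U_0\cup U$, and then Lemma~\ref{lem:excursion} gives
\begin{equation}
\label{eq:towerLower}
\mu(U)\ge\tfrac12\mu(U_0\cup U)\ge c\,T(r).
\end{equation}

If $x\notin U_0\cup U$, then the first coordinate of $f(x)$ is at least $-g(b)$. So the distance from $f(x)$ to $U$ is at least $t_N-s-g(b)$, which exceeds $g(t_N)$ for large $r$. It follows that
$$
\bbP(\bx_0\notin U,\ \bx_1\in U)\le\mu(U_0)+\vol(U)\,q(g^{2N+1}(r)).
$$
Here $\vol(U)$ does not depend on $r$, and $\mu(U)\le T(t_N-s)\to0$. Combining \eqref{eq:flow}, \eqref{eq:towerMass}, and \eqref{eq:towerLower} gives
$$
\gap(P_f)\le\frac4N+C\,\frac{q(g^{2N+1}(r))}{T(r)}.
$$
Since \eqref{eq:C} fails, the last ratio tends to $0$ along some sequence $r\to\infty$.
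\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
The continuous maps in $\cF_g$ form a completely metrizable space. By Lemma~\ref{lem:basic}, the subset on which $\gap(P_f)<\epsilon$ is open.

To show that it is dense, take a continuous $f_0\in\cF_g$ and $b>1$, and let $f$ be given by Proposition~\ref{prop:tower}. Mollify $f$, and project the value at each $x$ onto the centered ball of radius $g(|x|)$. This gives continuous maps in $\cF_g$ which converge to $f$ almost everywhere, and to $f_0$ uniformly on $\{|x|\le b-1\}$. By Lemma~\ref{lem:basic}, their gaps are eventually below $\epsilon$.

Baire's theorem now shows that $\gap(P_f)=0$ generically. Then $\absgap(P_f)=0$ by \eqref{eq:iterated}.
\end{proof}

\section{Explicit Thresholds}
\label{sec:explicit}

Subsection~\ref{ss:noise} evaluates \eqref{eq:C} for exponentially stable profiles and arbitrary noise. Subsection~\ref{ss:families} evaluates it for standard families of noise.

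\subsection{Exponential Stability and Contractions}
\label{ss:noise}

The relevant condition on the noise is that for some $L>1$,
\begin{equation}
\label{eq:N}
T_0(Lr)\le\frac{T_0(r)}r\quad\text{for all large }r. \tag{N}
\end{equation}
For example, if $T_0(r)$ is comparable to $\exp(-(\log r)^\beta)$, then \eqref{eq:N} holds exactly when $\beta\ge2$. So the boundary is at lognormal tails. Gaussian and Laplace noise satisfy \eqref{eq:N}, while no Student distribution does.

\begin{lemma}
\label{lem:noise}
Condition \eqref{eq:N} holds if and only if $\sup_rT_0(Lr)/q(r)<\infty$ for some $L>1$. If \eqref{eq:N} holds for the scalar noise $\bw^{(1)}$, then it holds for $\bw$.
\end{lemma}

\begin{proof}
Any bound of the form $T_0(Lr)\le CT_0(r)/r$ gives \eqref{eq:N} when it is applied twice. Since $T_0(r/2)\ge c\,r^dq(r)$, finiteness of the supremum implies \eqref{eq:N}.

Conversely, iterating \eqref{eq:N} gives an $L$ with $T_0(Lr)\le r^{-d}T_0(r)$ for large $r$. Also, $T_0(r)\le Cr^dq(r)+T_0(Lr)$. Together, these give $T_0(Lr)\le Cq(r)$.

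The last claim follows from $c\,T_0(2r)\le\bbP(|\bw^{(1)}|\ge r)\le T_0(r)$.
\end{proof}

\begin{proposition}
\label{prop:noise}
Let $0<\rho<1$ and assume that $\bbE\log(1+|\bw|)<\infty$.
\begin{enumerate}
\item If \eqref{eq:N} holds, then $g(r)=\rho r+b$ forces a gap for every $b\ge0$. If, furthermore, $d=1$, then every Borel map with $|f(x)|\le\rho|x|$ has $\absgap(P_f)\ge1-\rho$.
\item If \eqref{eq:N} fails, then $\gap(P_f)=\absgap(P_f)=0$ for a generic $\rho$-Lipschitz map with $f(0)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the moment assumption, $\sum_k\rho^k(b+|\bw_k|)$ is finite almost surely. So $g(r)=\rho r+b$ is stable, and this sum dominates $\pi$.

Item 1: Set $\theta=(1-\sqrt\rho)/2$. For large $r$, a union bound gives
$$
T(r)\le\sum_{k\ge0}T_0(\theta r\rho^{-k/2})\le C\,T_0(\theta r)\le C\,q(\theta r/L).
$$
The second inequality holds because the terms decay geometrically, by \eqref{eq:N}. The third is Lemma~\ref{lem:noise}. If $\rho^n<\theta/L$, then $g^n(r)\le\theta r/L$ for large $r$, and \eqref{eq:C} follows.

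When $d=1$ and $b=0$, the relay system is $f_*(x)=\rho x$. Condition \eqref{eq:N} makes all moments finite, so $\var(P_{f_*}^k\varphi)\le C\rho^{2k}$ for each bounded Lipschitz $\varphi$. These functions are dense in $L^2(\mu_{f_*})$. The eigenvector argument from Proposition~\ref{prop:relay} then gives $\absgap(P_{f_*})\ge1-\rho$, and Theorem~\ref{thm:main} extends the bound to all $f\in\cF_g$.

Item 2: The $\rho$-Lipschitz maps with $f(0)=0$ form a completely metrizable subset of $\cF_g$, where $g(r)=\rho r$. Fix such a map $f_0$, a radius $b>0$, and an integer $N\ge2$. By Lemma~\ref{lem:basic} and Baire's theorem, it suffices to find another such map, $f$, which equals $f_0$ on $\{|x|\le b\}$ and has $\gap(P_f)\le9/N$.

The map $\Pi(x)=\min\{|x|,(2b-|x|)_+\}\,x/|x|$, with $\Pi(0)=0$, is $1$-Lipschitz. For large $r$, set
$$
f(x)=f_0(\Pi(x))+\rho\big(\min\{x^{(1)},r\}-2b\big)_+e_1 .
$$
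The first term vanishes for $|x|\ge2b$, and the second vanishes for $|x|\le2b$. So $f$ is $\rho$-Lipschitz. Also, $|f(x)|\le b$ whenever $x^{(1)}<2b$.

Let $t_0=r$ and $t_{i+1}=\rho(t_i-2b)$, so that $t_i=\rho^ir+O(1)$. Fix $s$ with $\bbP(|\bw^{(1)}|\ge(1-\rho)s)\le1/(2N)$. Define
$$
U_0=\{x^{(1)}\ge r\},\qquad U_i=\{|x^{(1)}-t_i|<s\}\quad(1\le i\le N),\qquad U=\bigcup_{i=1}^NU_i .
$$
Write $\mu=\mu_f$. For large $r$, the sets $U_i$ are disjoint and $\mu(U)\le1/2$. For $i<N$, the chain moves from $U_i$ to $U_{i+1}$ with probability at least $1-1/(2N)$. So \eqref{eq:towerMass} holds again, and the flow out of $U$ is at most $\mu(U)/(2N)+\mu(U_N)$. By \eqref{eq:flow},
\begin{equation}
\label{eq:contractionGap}
\gap(P_f)\le\frac1N+\frac4N\cdot\frac{\mu(U_N)}{\mu(U_0)}.
\end{equation}

To bound $\mu(U_N)$, fix $m>N$ with $\rho^m\le\rho^N/4$. We split the event $\{\bx_0\in U_N\}$ for the two-sided stationary chain into two cases.

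First, suppose that $\bx_{-k}\in U_0$ for some $1\le k\le m$. Since $f^k=t_ke_1$ on $U_0$, contraction gives $|\bx_0-t_ke_1|\le\sum_{i=1}^k|\bw_{-i}|$. For $k\ne N$, the conditional probability that $\bx_0\in U_N$ therefore tends to $0$ as $r\to\infty$. So this case contributes at most $(1+o(1))\mu(U_0)$.

Second, suppose that none of $\bx_{-1},\ldots,\bx_{-m}$ is in $U_0$. Let $k\in\{1,\ldots,m\}$ be the least index with $\bx_{-k}^{(1)}<2b$, and let $k=m$ if there is none. The dynamics at times $-k+1,\ldots,-1$ are affine, so
$$
\bx_0^{(1)}=\xi_k(\bx_{-k})+\sum_{i=1}^k\rho^{i-1}\bw_{-i}^{(1)},
\qquad\text{where}\quad\xi_k(x)=\rho^{k-1}f(x)^{(1)}-2b\sum_{i=1}^{k-1}\rho^i .
$$
In this case, $\xi_k(\bx_{-k})\le\max\{b,\rho^mr\}$. So for large $r$, having $\bx_0\in U_N$ requires $\bw_{-i}^{(1)}\ge\kappa r$ for some $i\le k$, where $\kappa=\rho^N/(2m)$.

Fix $k$ and $i$, and condition on $\bx_{-k}$ and the other $k-1$ noise vectors. The displayed sum lies within $s$ of $t_N$ only if $\bw_{-i}^{(1)}$ lies in a given interval of length at most $2s\rho^{-m}$. Let $\tilde q$ be the density of $\bw^{(1)}$, which is non-increasing on $[0,\infty)$. Summing over $k$ and $i$ shows that the second case contributes at most $2m^2s\rho^{-m}\tilde q(\kappa r)$.

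Finally, $f(x)^{(1)}\ge-b$ for all $x$, so $\mu(U_0)\ge\bbP(\bw^{(1)}\ge2r)$ for large $r$. Condition \eqref{eq:N} fails for $\bw^{(1)}$, by Lemma~\ref{lem:noise}. The same lemma, applied in dimension one, shows that $\tilde q(\kappa r)/\bbP(\bw^{(1)}\ge2r)\to0$ along some sequence $r\to\infty$. So we can choose $r$ with $\mu(U_N)\le2\mu(U_0)$, and \eqref{eq:contractionGap} gives $\gap(P_f)\le9/N$.
\end{proof}

\subsection{Standard Noise Distributions}
\label{ss:families}

\begin{proposition}
\label{prop:families}
Let $g$ be a profile, and recall that $\Delta(r)=r-g(r)$. All limits are as $r\to\infty$.
\begin{enumerate}
\item Let $q(r)\propto e^{-r^\beta}$ with $\beta>1$. Then $g$ forces a gap if and only if $\liminf\Delta(r)/r>0$.
\item Let $q(r)\propto e^{-r}$ and $\Delta(r)=\kappa\log r+O(1)$ with $\kappa>0$. Then $g$ forces a gap if and only if $\kappa\ge(d+1)/2$.
\item Let $q(r)\propto e^{-r^\beta}$ with $0<\beta<1$. Then $g$ forces a gap if and only if $\liminf\Delta(r)/(r^{1-\beta}\log r)>0$.
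\item Let $q(r)$ be comparable to $(1+r)^{-d-\alpha}$ with $\alpha>0$. Then $g$ forces a gap if and only if $g^n(r)\le\sqrt r$ for some $n$ and all large $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
For necessity, we may assume that $g$ is stable. For large $r$, monotonicity gives $r-n\Delta(r)\le g^n(r)\le r$. It also gives $\by_{k+1}\ge\min\{\by_k,r\}-\Delta(r)+\bw_k^{(1)}$. So for each $\ell\ge1$,
\begin{equation}
\label{eq:climb}
T(r)\ge\bbP\left(\min_{i<\ell}\bw_i^{(1)}\ge\Delta(r),\quad\sum_{i<\ell}\bw_i^{(1)}\ge r+\ell\Delta(r)\right).
\end{equation}
For sufficiency, we use drift inequalities. Suppose that $V\ge0$ is continuous, tends to infinity, and satisfies $\bbE_rV(\by_n)\le V(r)/2+C$ for some $n$ and all $r$. Then Lemma~\ref{lem:basic} shows that $g$ is stable and $\pi V<\infty$. If $V$ is eventually increasing, it follows that $T(r)\le C/V(r)$ for large $r$.

Item 1: Sufficiency follows from Proposition~\ref{prop:noise}. For necessity, suppose that $\Delta(r)=o(r)$ along a sequence. Along this sequence, $q(g^n(r))=\exp(-(1+o(1))r^\beta)$ for every $n$. By \eqref{eq:climb},
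$$
T(r)\ge\bbP(\bw^{(1)}\ge2r/\ell)^\ell=\exp\big(-(2^\beta\ell^{1-\beta}+o(1))r^\beta\big).
$$
Taking $\ell$ with $2^\beta\ell^{1-\beta}<1$ shows that \eqref{eq:C} fails.

Item 2: Here $q(g^n(r))$ is comparable to $r^{n\kappa}e^{-r}$. So \eqref{eq:C} says that $e^rT(r)$ grows at most polynomially.

The density of $\bw^{(1)}$ is at least $c\,t^{(d-1)/2}e^{-t}$ at $t\ge1$. In \eqref{eq:climb}, restrict $\ell-1$ of the variables to $[r/(2\ell),r/\ell]$. Restrict the last one so that the sum exceeds $r+\ell\Delta(r)$ by at most $1$. For each fixed $\ell$, this gives
$$
e^rT(r)\ge c\,r^{\ell((d+1)/2-\kappa)-1}.
$$
So \eqref{eq:C} fails when $\kappa<(d+1)/2$.

Now let $\kappa\ge(d+1)/2$ and set $V(r)=e^r(2j+r)^{-j}$, where $j>d$. Note that $(\log V)'\ge1/2$. If $w$ has length $s$ and makes angle $\vartheta$ with $e_1$, then for $u>0$,
$$
u+s-|ue_1+w|\ge\frac{us}{u+s}(1-\cos\vartheta).
$$
The integral of $e^{-v(1-\cos\vartheta)/2}$ over the unit sphere is at most $Cv^{-(d-1)/2}$. Polar coordinates and the substitution $s=ut$ then give
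$$
\bbE V(|ue_1+\bw|)\le Ce^uu^{(d+1)/2-j}\int_0^\infty\frac{(t(1+t))^{(d-1)/2}}{(1+t)^j}\,dt,
$$
where $C$ depends only on $d$. Take $u=g(r)$. Then $\limsup_r\bbE_rV(\by_1)/V(r)$ is at most the last integral times a constant independent of $j$. The integral tends to $0$ as $j\to\infty$. So the drift inequality holds for large $j$, and $T(r)\le Cr^je^{-r}$.

Item 3: We have $T(r)\ge T_0(r)\ge c\,r^{d-\beta}e^{-r^\beta}$. So \eqref{eq:C} implies that
$$
(d-\beta)\log r-C\le r^\beta-g^n(r)^\beta\le n\,r^{\beta-1}\Delta(r),
$$
which proves necessity.

For sufficiency, enlarging $g$ only enlarges $\cF_g$. So we may assume that $\Delta(r)=\kappa r^{1-\beta}\log r$ for large $r$, with $\kappa>0$. Set $V(r)=e^{r^\beta}(1+r)^{-d-1}$. The inequality $(u+s)^\beta\le u^\beta+s^\beta-(1-\beta)\min\{u,s\}^\beta$ gives
$$
\bbE V(|ue_1+\bw|)\le Ce^{u^\beta}\int\frac{e^{-(1-\beta)\min\{u,|w|\}^\beta}}{(1+|ue_1+w|)^{d+1}}\,dw\le CV(u).
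$$
The last step follows by splitting the integral at $|w|=u/2$. Since $V(g(r))=o(V(r))$, the drift inequality holds, and $T(r)\le Cr^{d+1}e^{-r^\beta}$. Finally, $r^\beta-g^n(r)^\beta\sim n\beta\kappa\log r$, so \eqref{eq:C} holds for large $n$.

Item 4: Since $T(r)\ge T_0(r)\ge c\,r^{-\alpha}$, condition \eqref{eq:C} implies $g^n(r)\le Cr^{\alpha/(d+\alpha)}$. Iterating this bound proves necessity.

Conversely, if $g^n(r)\le\sqrt r$ for large $r$, then $\by_n\le C+\sqrt{\by_0}+\sum_{i<n}|\bw_i|$. So the drift inequality holds with $V(r)=r^s$, where $0<s<\min\{1,\alpha\}$. Thus, $T(r)\le Cr^{-s}$. Since $g^{jn}(r)\le r^{2^{-j}}$ for large $r$, condition \eqref{eq:C} follows by taking $j$ large.
\end{proof}

With Gaussian noise, every system in every class $\cF_g$ is $V$-uniformly geometrically ergodic with $V(x)=e^{|x|}$. Indeed, $P_fV\le Ce^{-\Delta(|x|)}V$, and bounded sets are small. By the first item and Theorem~\ref{thm:main}, a generic one of these systems has no spectral gap whenever $\liminf\Delta(r)/r=0$. So the behavior found in Section~5 of \cite{lamperski} is typical as soon as the profile is weaker than exponential stability.

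\section{Conclusion}
\label{sec:conclusion}

For nonlinear systems with additive isotropic noise, a single comparison between a scalar tail and the noise density decides whether a stability profile forces a spectral gap. When it does, the gap is uniform over the class, no regularity of the dynamics is needed, and the relay system has the smallest absolute gap. When it does not, generic systems have no gap, and temporal difference learning has no stability margin that is uniform over features.

Lemma~\ref{lem:tail} applies to general Markov kernels, but the necessity of \eqref{eq:C} and the extremality of the relay system both use the symmetry of the noise. Exact conditions for degenerate or state-dependent noise are not obtained here. The exact value of the smallest Dirichlet gap in $\cF_g$ also remains to be found.

\begin{thebibliography}{99}

\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

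\bibitem{andrieu} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Poincar\'e inequalities for Markov chains: a meeting with Cheeger, Lyapunov and Metropolis. arXiv:2208.05239.

\bibitem{bakry} D.~Bakry, P.~Cattiaux and A.~Guillin. Rate of convergence for ergodic continuous Markov processes: Lyapunov versus Poincar\'e. \emph{J. Funct. Anal.} 254 (2008), 727--759.

\bibitem{chen} M.-F. Chen and F.-Y. Wang. Estimation of spectral gap for elliptic operators. \emph{Trans. Amer. Math. Soc.} 349 (1997), 1239--1267.

\bibitem{eberle} A.~Eberle and M.~B. Majka. Quantitative contraction rates for Markov chains on general state spaces. \emph{Electron. J. Probab.} 24 (2019).

\bibitem{gong} F.~Gong and L.~Wu. Spectral gap of positive operators and applications. \emph{J. Math. Pures Appl.} 85 (2006), 151--191.

\bibitem{haggstrom} O.~H\"aggstr\"om. On the central limit theorem for geometrically ergodic Markov chains. \emph{Probab. Theory Related Fields} 132 (2005), 74--82.

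\bibitem{hino} M.~Hino. Exponential decay of positivity preserving semigroups on $L^p$. \emph{Osaka J. Math.} 37 (2000), 603--624.

\bibitem{huang} X.~Huang, E.~Kopfer and P.~Ren. Log-Sobolev inequalities and exponential ergodicity for non-degenerate and degenerate McKean--Vlasov SDEs. arXiv:2501.16092.

\bibitem{kontoyiannis} I.~Kontoyiannis and S.~P. Meyn. Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probab. Theory Related Fields} 154 (2012), 327--339.

\bibitem{lamperski} A.~Lamperski. Bounds on spectral gaps for non-reversible Markov chains with applications to temporal difference learning. arXiv:2606.07839.

\bibitem{lindvall} T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14 (1986), 860--872.

\bibitem{meyn} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.

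\bibitem{monmarche} P.~Monmarch\'e. Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions with high diffusivity. \emph{Ann. H. Lebesgue} 6 (2023), 941--973.

\bibitem{monmarcheKinetic} P.~Monmarch\'e. $L^2$ geometric ergodicity for the kinetic Langevin process with non-equilibrium steady states. arXiv:2501.18004.

\bibitem{monmarcheWang} P.~Monmarch\'e and S.~Wang. Logarithmic Sobolev inequalities for non-equilibrium steady states. arXiv:2309.07858.

\bibitem{ollivier} Y.~Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.} 256 (2009), 810--864.

\bibitem{roberts} G.~O. Roberts and J.~S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2 (1997), 13--25.

\bibitem{taghvaei} A.~Taghvaei and P.~G. Mehta. On the Lyapunov Foster criterion and Poincar\'e inequality for reversible Markov chains. arXiv:2005.08145.

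\bibitem{tsitsiklis} J.~N. Tsitsiklis and B.~Van Roy. Average cost temporal-difference learning. \emph{Automatica} 35 (1999), 1799--1808.

\bibitem{wang} F.-Y. Wang. Hypercontractivity for stochastic Hamiltonian systems. arXiv:1409.1995.

\bibitem{wu} Y.~Wu, W.~Zhang, P.~Xu and Q.~Gu. A finite-time analysis of two time-scale actor-critic methods. \emph{Advances in Neural Information Processing Systems} 33 (2020).

\end{thebibliography}

\end{document}
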